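# UNLIMITED ACCELERATION OF HIGH-DIMENSIONAL ORNSTEIN-UHLENBECK DIFFUSION WITH BOUNDED ENERGY PER COORDINATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the spectral gap of the standard Ornstein-Uhlenbeck diffusion in $\mathbb R^d$ can be made by a steady weighted divergence free drift $u$ with given energy per coordinate $E=d^{-1}\int|u|^2d\gamma$. For $E<1/3$ the gap is at most $2-\sqrt{1-3E}$ in every dimension. At $E=1/4$ this bound is attained in the limit $d\to\infty$. For large $E$ no dimension-free bound exists: we construct smooth compactly supported drifts with $|u|^2\le E_*d$, where $E_*$ is an absolute constant, whose spectral gaps tend to infinity with $d$. The gain concerns the asymptotic rate only, as the prefactor in the convergence estimate necessarily diverges.

*Key words and phrases.* Non-reversible diffusion, spectral gap, high dimension, sum rule, Kraichnan equation.

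## 1. Introduction

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\varphi$ its density. If $\operatorname{div}(u\varphi)=0$, then $\gamma$ is invariant for the diffusion
$$dX(t)=-X(t)\,dt+u(X(t))\,dt+\sqrt2\,dB(t).$$
Its asymptotic rate of convergence is the spectral gap $\rho_u$ of the generator
$$A_u=\Delta-x\cdot\nabla+u\cdot\nabla .$$

Hwang, Hwang-Ma and Sheu [15] showed that $\rho_u\ge\rho_0=1$. Linear drifts improve the rate only for anisotropic Gaussian targets (see [14], [17], and [12], [1] for variable diffusion matrices). The effect of multiplying a drift by a large constant is described in [3] and [9]. Damak, Franke and Yaakoubi [4] constructed bounded planar fields with arbitrarily large gap, and asked whether their method extends to higher dimensions. Feng, Li, Liu and Xu [8] have since obtained arbitrarily fast convergence on the whole space for potentials satisfying growth conditions, and mixing flows on the torus are used in [2]. In these constructions a larger gap is paid for with a stronger drift.

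Here we fix the strength of the drift per coordinate and let the dimension grow. In this normalization a product of copies of a planar field has the same cost and the same gap as one copy. We find two regimes. At small energy the gap obeys an explicit bound in all dimensions. Above an absolute energy level every gap can be reached in sufficiently high dimension, even under a pointwise bound on the speed. Neither a fixed dimension nor products of planar fields allow this (Remark 3).

This behavior is due to the non-normality of $A_u$. Mehta and Schulman [18] showed, for doubly stochastic matrices, that eigenvalue gaps can far exceed what expansion suggests. Lower bounds on relaxation times, such as those of [6], accordingly give no upper bound on $\rho_u$.

In our construction most coordinates undergo a random rotation of bounded mean square speed, driven by a small group of controlling coordinates. In high dimension the mean rotation solves a matrix version of the equation of Kraichnan [16]. This limit is computed with diagrams and a full Fock space, as in Voiculescu's theory [20]. We choose the covariance of the rotation so that the solution decays faster than any exponential, by adapting the delay equation of Dickman's function [5]. The few remaining slow observables are damped by thermostats of Nosé-Hoover type [13]. All additional diffusion used along the way is finally produced by oscillating shear flows, through Taylor dispersion [19]. The bound at small energy is a sum rule of Bode-Fano type [7] for the characteristic function of the generator.

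We do not determine the energy at which the gap becomes unbounded. It lies between $1/3$ and $E_*$, and our $E_*$ is large.

### 1.1. Definitions and notation

Norms and scalar products of functions are those of $L^2(\gamma)$. We write $H$ for the complex mean-zero functions and $\mathcal P_D\subset H$ for the mean-zero polynomials of degree at most $D$. A vector field $u$ is *admissible* if it is smooth, $\operatorname{div}(u\varphi)=0$, and
$$\mathcal E(u):=\frac1d\int|u|^2\,d\gamma<\infty .$$
We put $\rho_u=\inf\{-\operatorname{Re}z:\ z\in\operatorname{sp}(A_u)\setminus\{0\}\}$.

**Remark 1.** For admissible $u$, the closure of $A_u$ from $C_c^\infty$ generates a contraction semigroup $P_t$, its adjoint is $A_{-u}$, and
$$-\operatorname{Re}\langle A_uf,f\rangle=\|\nabla f\|^2. \tag{1}$$
Indeed, a real $L^2$-solution of $A_{-u}f=f$ is smooth and satisfies $A_{-u}\sqrt{1+f^2}\ge f^2/\sqrt{1+f^2}$. Integration against expanding cut-off functions gives $f=0$, and the Lumer-Phillips theorem applies.

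If $\Pi_D$ is the projection on $\mathcal P_D$, then (1) gives for $f\in H$
$$t\|P_tf\|^2\le\int_0^t\|\Pi_DP_sf\|^2ds+\frac{\|f\|^2}{2D}.$$
Hence $P_t$ is compact for $t>0$, and $\rho_u$ is the exponential decay rate of its norm on $H$.

We will use auxiliary operators with additional diffusion. An *ideal generator* has the form
$$\bar A=A_v+\sum_j\Gamma_j(\partial_{\xi_j}^2-\xi_j\partial_{\xi_j}),$$
where $v$ is an admissible polynomial field, $\Gamma_j\ge0$, and $(\theta_j,\xi_j)$ are disjoint pairs of coordinates. The partners $\theta_j$ are needed in Section 4.

### 1.2. Main results

**Theorem 1.1.** *There are an absolute constant $E_*$ and compactly supported admissible fields $u_d$ on $\mathbb R^d$ such that*
$$\sup_x|u_d(x)|^2\le E_*d\qquad\text{and}\qquad\lim_{d\to\infty}\rho_{u_d}=\infty .$$

**Theorem 1.2.** *In every dimension, every admissible field with $\mathcal E(u)<1/3$ satisfies*
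$$\rho_u\le2-\sqrt{1-3\mathcal E(u)} .$$

**Theorem 1.3.** *For $0<E\le1/4$ there are compactly supported admissible fields $u_d$ on $\mathbb R^d$ with $\sup|u_d|^2\le Ed$ and*
$$\liminf_{d\to\infty}\rho_{u_d}\ge\frac{3-\sqrt{1-4E}}2 .$$

In particular, under either of the constraints $\mathcal E(u)\le1/4$ and $\sup|u|\le\sqrt d/2$, the supremum of the spectral gap tends to exactly $3/2$ as $d\to\infty$.

**Remark 2.** If $\mathcal E(u)\le E$, some component satisfies $\|u_i\|^2\le E$. Since $A_ux_i=u_i-x_i$ and $\langle u_i,x_i\rangle=0$, we have $\|P_tx_i\|\ge1-t\sqrt{1+E}$. Thus an estimate $\|P_t\|_{H\to H}\le Ke^{-rt}$ forces $K\ge\frac12\exp(r/(2\sqrt{1+E}))$. Theorem 1.1 does not give short relaxation times.

**Remark 3.** In a fixed dimension, a bound on $\sup|u|$ bounds $\rho_u$. The measurable weighted divergence free fields obeying the bound form a weak-$*$ compact set. By (1), $u\mapsto A_u^{-1}|_H$ is norm continuous on this set, so $\rho_u$ is upper semicontinuous. It is finite by Keldysh's completeness theorem [10, Chapter V], since $u\cdot\nabla$ is compact relative to $A_0$.

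## 2. Construction of the memory kernel

Let
$$S_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad S_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad S_3=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad N=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$
For a real $3\times3$ matrix $h$ and a real $2\times2$ matrix $C$, put $h[C]=\sum h_{\alpha\beta}S_\alpha CS_\beta$. With $*$ denoting convolution on $[0,\infty)$, consider the equation
$$C'=-\Sigma*C,\qquad\Sigma(t)=h(t)[C(t)],\qquad C(0)=I. \tag{2}$$

**Proposition 1.** *There are $\phi^0_1,\phi^0_2,\phi^0_3\in L^2(\mathbb R;\mathbb R^3)$ such that, for*
$$h^0_{\alpha\beta}(t)=e^{-t}\int\phi^0_\alpha(s)\cdot\phi^0_\beta(s+t)\,ds,$$
*equation (2) has a solution $C^0$ which decays faster than any exponential.*

We prescribe $C$ and $\Sigma$ and then solve for $h$.

**Lemma 2.1.** *For $C\ne0$ the map $h\mapsto h[C]$ has a linear right inverse $\mathcal R(C)$ which is smooth and homogeneous of degree $-1$ in $C$, with $\mathcal R(I)I=\frac13I_3$.*

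*Proof.* The $S_\alpha$ span the symmetric matrices. A matrix $X$ orthogonal to the range is therefore orthogonal to all $aa^TCbb^T$. This means $(a^TXb)(a^TCb)=0$ for all $a,b$, so $X=0$. Take the right inverse of least norm. The last assertion follows from $\operatorname{tr}(S_\alpha S_\beta)=2\delta_{\alpha\beta}$ and $\sum S_\alpha^2=3I$. $\square$

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $T\ge1$ put
$$g(t)=(e^{-t}+e^{-2t}-e^{-3t})\chi(t/T).$$
On $[0,T]$ the functions $c=2e^{-t}-e^{-2t}$ and $\sigma=2e^{-3t}$ satisfy
$$tc=g*c,\qquad t\sigma=-g'-g*\sigma. \tag{3}$$
We continue them to $[0,\infty)$ by these Volterra equations. They are smooth, and $c>0$.

Both decay faster than any exponential. Indeed, for every $R$ and all large $t$, (3) bounds $e^{Rt}|c(t)|$ by half its maximum over $[0,t]$, and likewise for $\sigma$.

For the Laplace transforms, (3) reads $\hat c'=-\hat g\hat c$ and $(z+\hat\sigma)'=\hat g(z+\hat\sigma)$. So $(z+\hat\sigma)\hat c$ is constant, and letting $z\to+\infty$ shows that the constant is $1$. Let $c_p$ be the $p$-th convolution power of $c$. Then $tc_p=p\,g*c_p$. Since $N^2=0$, the matrices
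$$C=cI+T^{-1}c_4N,\qquad\Sigma=\sigma I-T^{-1}c_2N$$
satisfy $(z+\hat\Sigma)\hat C=I$. Thus (2) holds with $h=\mathcal R(C)\Sigma$. The off-diagonal entry is what makes $\Sigma$ exponentially small relative to $C$.

In the rest of this section, constants $K$ do not depend on $T$.

**Lemma 2.2.** *For $\tau=t/T\ge1$ one has $|h|+|h'|+|h''|\le KT^{-2}\tau^9e^{-\tau/4}$.*

*Proof.* Let a tilde denote multiplication by $e^t$. Then $1_{[0,T]}\le\tilde g\le2\cdot1_{[0,2T]}$, and the derivatives of $\tilde g$ are bounded uniformly in $T$.

Iterating the equation for $c_4$ gives $\tilde c_4(t)\ge t^{-j}(\tilde g^{*j}*\tilde c_4)(t)$. Since $\tilde g+T^{-2}\tilde g^{*3}\ge\frac12$ on $[0,2T]$, we obtain
$$\frac1T\int_{(t-2T)_+}^t\tilde c_4\le K\tau^3\tilde c_4(t),\qquad t\ge T. \tag{4}$$
On $[0,T]$ we have $1\le\tilde c\le2$, hence $\tilde c_4\ge t^3/6$. Two applications of (4) give $\tilde c_4\ge T^3/K$ on $[T,3T]$.

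Let $F$ be one of $\tilde c$, $\tilde\sigma$, $\tilde c_2/T$. Gronwall's lemma gives $|F|\le K$ on $[0,3T]$. For $t\ge3T$ we have $t|F|\le2\tilde g*|F|$, whereas $w=T^{-3}e^{-\tau/4}\tilde c_4$ satisfies
$$tw\ge4e^{-1/2}\,\tilde g*w>2\,\tilde g*w .$$
Choose $K$ with $|F|<Kw$ on $[T,3T]$. These inequalities exclude a first later time of equality, so $|F|\le Kw$ on $[T,\infty)$.

Differentiating the Volterra equations twice, with the derivatives placed on $\tilde g$, and using (4), we get for $t\ge T$
$$|F'|+|F''|\le K\tau^3w,\qquad|\tilde c_4'|+|\tilde c_4''|\le K\tau^3\tilde c_4 .$$
As $|\tilde C|\ge\tilde c_4/T$, it follows for $j\le2$ that
$$|\tilde\Sigma^{(j)}|\le KT^{-2}\tau^3e^{-\tau/4}|\tilde C|,\qquad|\tilde C^{(j)}|\le K\tau^3|\tilde C| .$$
The lemma follows by differentiating $h=\mathcal R(\tilde C)\tilde\Sigma$. $\square$

*Proof of Proposition 1.* Put
$$\eta(t)=\frac{2e^{-2t}}{2-e^{-t}}=\sum_{j\ge0}2^{-j}e^{-(2+j)t},\qquad r=h-\tfrac13\eta I_3 .$$
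On $[0,T]$ we have $h=\mathcal R(I+\nu N)(\eta I-\mu N)$, where $\nu=c_4/(Tc)$ and $\mu=c_2/(Tc)$. There $\nu\ge t^3/(12T)$, and for $j\le2$
$$|\nu^{(j)}|\le K(1+t)^3/T,\qquad|\mu^{(j)}|\le K(1+t)/T .$$
By Lemma 2.1, $r(0)=0$ and $|r|+|r'|+|r''|\le K(1+t)/(T+t^3)$ on $[0,T]$. Together with Lemma 2.2 this gives
$$|r'(0)|+\int_0^\infty e^{t/(8T)}(|r|+|r'|+|r''|)\,dt\le KT^{-1/3}.$$

Let $k(t)=e^{t/(8T)}h(t)$ for $t\ge0$, extended by $k(-t)=k(t)^T$. The Fourier transform of $k$ is Hermitian and integrable. The contribution of $\eta$ to it is at least $\frac13(1+\omega^2)^{-1}I_3$. By two integrations by parts, the contribution of $r$ has norm at most $KT^{-1/3}(1+\omega^2)^{-1}$. Fix $T$ so large that the transform is positive definite.

Now put $C^0(t)=C(8Tt)$ and $h^0(t)=(8T)^2h(8Tt)$. This rescaling preserves (2), and the extension of $e^th^0(t)$ has a positive definite integrable Fourier transform. The columns of its square root are the Fourier transforms of the required real functions $\phi^0_\alpha$. $\square$

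We set $E_0=\sum_\alpha\int|\phi^0_\alpha|^2$. This is an absolute constant.

## 3. Construction of the ideal generator

From now on we fix a target rate $\rho\ge1$ and put $\Lambda=\rho+2$ and $D_0=\lceil2\rho\rceil$. Constants may depend on $\rho$.

### 3.1. The controller and two limit operators

For $r\ge1$, let $\mathcal K_r\subset L^2(0,\infty)$ consist of the real functions $e^{-\Lambda s}P(s)$ with $P$ a polynomial of degree at most $r$. The union of these spaces is dense, by completeness of the Laguerre functions. On $\mathcal K=\mathcal K_r^3$ let $M=d/ds-1$. Its only eigenvalue is $-\Lambda-1$, and
$$e^{tM}k=e^{-t}k(\cdot+t),\qquad\langle Mk,k\rangle=-|k|^2-\tfrac12|k(0)|^2 .$$

Give $\mathcal K$ its standard Gaussian measure, with linear functions $y(k)$. In a suitable orthonormal basis, the symmetric part of $M$ differs from $-I$ in only three diagonal entries. Hence there is an ideal generator with linear drift such that $\bar Ay(k)=y(Mk)$. We call it the *controller*.

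Consider the Hilbert space of words
$$\mathcal O=\bigoplus_{l\ge0}\mathcal K^{\otimes l}\otimes\mathbb R^2 .$$
Let $\mathsf M$ be the sum of the actions of $M$ on the $l$ letters of a word. Given $\phi_1,\phi_2,\phi_3\in\mathcal K$, define
$$b^*(k_1\otimes\dots\otimes k_l\otimes a)=\sum_\alpha k_1\otimes\dots\otimes k_l\otimes\phi_\alpha\otimes S_\alpha a,\qquad L_1=\mathsf M+b^*-b,$$
where $b$ is the adjoint of $b^*$.

**Lemma 3.1.** *One can choose $r$ and $\phi_\alpha$ so that $\sum|\phi_\alpha|^2\le E_0+1$ and $\|e^{tL_1}\|\le Ke^{-(\rho+1)t}$.*

*Proof.* Splitting off the first letter gives $\mathcal O=\mathbb R^2\oplus(\mathcal K\otimes\mathcal O)$. The compression of $L_1$ to the second summand is $L'=M\otimes1+1\otimes L_1$. By Duhamel's formula, the compression $C(t)$ of $e^{tL_1}$ to $\mathbb R^2$ solves (2), with
$$\Sigma(t)=be^{tL'}b^*,\qquad h_{\alpha\beta}(t)=\langle\phi_\alpha,e^{tM}\phi_\beta\rangle .$$
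Here $b,b^*$ denote the blocks between the two summands.

Translate the $\phi^0_\alpha$ far to the right and approximate them in $\mathcal K$. For any $\varepsilon>0$ this gives $|h-h^0|\le\varepsilon e^{-t}$, together with the required bound on the $\phi_\alpha$. Write $|F|_t=\int_0^te^{\Lambda s}|F(s)|\,ds$ and $m=|C^0|_\infty$. With $\Sigma^0=h^0[C^0]$ we have
$$C=C^0-C^0*(\Sigma-\Sigma^0)*C .$$
On a fixed interval $[0,t_0]$, Gronwall's lemma gives $\Sigma\to\Sigma^0$ as $\varepsilon\to0$. So, as long as $|C|_t\le3m$,
$$|\Sigma-\Sigma^0|_t\le o(1)+Kme^{-t_0}\le\frac1{2m},$$
provided $t_0$ is large and then $\varepsilon$ is small. This implies $|C|_t\le2m$, and by continuity $|C|_\infty\le2m$. Consequently $(z+\hat\Sigma(z))\hat C(z)=I$ for $\operatorname{Re}z>-\Lambda$.

The semigroup $e^{tL_1}$ is compact for $t>0$, since $e^{t\mathsf M}$ is compact and $b$ is bounded. Suppose its growth bound $s$ exceeds $-\Lambda$. Then $L_1$ has an eigenvalue $z$ with real part $s$. Since $L'$ has growth bound at most $s-1$, the eigenvector has the form $(a,(z-L')^{-1}b^*a)$ with $a\ne0$. This gives $(z+\hat\Sigma(z))a=0$, a contradiction. $\square$

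On $\mathbb R^2\otimes\mathcal O$ define the signed reversal
$$R(a\otimes k_1\otimes\dots\otimes k_l\otimes a')=(-1)^l\,a'\otimes k_l\otimes\dots\otimes k_1\otimes a .$$
Its fixed subspace $\mathcal G$ is invariant under $\mathsf M$ and under $B=(b^*-b)+R(b^*-b)R$. Let $v_1,\dots,v_J$ be an orthonormal basis of the part of $\mathcal G$ with length $l<l_0$. Adjoin orthonormal vectors $\theta_j,\xi_j$, $j\le J$, to obtain a space $\mathcal Q$. Define $Z$ to vanish on the longer words, and put
$$Zv_j=\theta_j,\qquad Z\theta_j=\xi_j-v_j,\qquad Z\xi_j=-\theta_j-\xi_j,$$
$$L_2=\big((\mathsf M-2+B)\oplus(-1)\big)+\Gamma Z .$$

**Lemma 3.2.** *One can choose $l_0$ and $\Gamma$ so that $\|e^{tL_2}\|\le Ke^{-(\rho+1)t}$.*

*Proof.* Each $3\times3$ block of $Z$ has the stable characteristic polynomial $\lambda^3+\lambda^2+2\lambda+1$. Choose a scalar product on $\mathbb R^3$ making this block strictly dissipative. Use it on each triple, and keep the old scalar product on words of length at least $l_0$. The new norm of $B$ is bounded independently of $l_0$ and $\Gamma$.

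The operator $L_2-B$ respects this splitting. Its quadratic form is at most $-l_0$ on the long words, and at most $K(l_0)-\Gamma/K$ on the span of the triples. Take first $l_0$ and then $\Gamma$ large. $\square$

### 3.2. The random rotation

A *site* consists of coordinates $x\in\mathbb R^n\otimes\mathbb R^2$ and $\theta_j,\xi_j$ for $j\le J$. A *bank* consists of independent controllers $y_{ii'}$, $1\le i<i'\le n$. We put $y_{i'i}=-y_{ii'}$, $y_{ii}=0$ and $Y(k)=n^{-1/2}(y_{ii'}(k))$. For $a\in\mathbb R^2$, let $x(a)\in\mathbb R^n$ be the corresponding component of $x$.

Let ${:}P{:}$ denote the Wick ordering of a polynomial $P$, which replaces monomials by products of Hermite polynomials. Define by linearity
$$q(a\otimes k_1\otimes\dots\otimes k_l\otimes a')=(2n)^{-1/2}\,x(a)^TY(k_1)\cdots Y(k_l)\,x(a'),$$
and put $q_j={:}q(v_j){:}$. Note that $q\circ R=q$.

Let $V$ be the vector field in the variables $x$ determined by
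$$Vx(a)=\sum_\alpha Y(\phi_\alpha)\,x(S_\alpha a).$$
The site is given additional diffusion $\Gamma$ in each $\xi_j$, and the drift
$$V+\Gamma\sum_j\Big(\tfrac12\theta_j\nabla_xq_j\cdot\nabla_x+(\xi_j-q_j)\partial_{\theta_j}-\theta_j\partial_{\xi_j}\Big). \tag{5}$$
For fixed $y$, the field $V$ is a rotation and $q_j$ lies in the second Hermite space in $x$. Hence (5) is weighted divergence free in the site variables for every $y$. Moreover
$$\int|V|^2d\gamma=2(n-1)\sum|\phi_\alpha|^2,$$
while the rest of (5) has norm bounded in $n$, by the diagram bound below.

Let $\bar A$ be the ideal generator of one site together with one bank, and let $v$ be its drift.

**Proposition 2.** *(a) For every $D$, the norm of $v\cdot\nabla$ on $\mathcal P_D$ is bounded uniformly in $n$.*

*(b) There is a constant $K_0$ with the following property. For all $t,\varepsilon>0$ there is $D$ such that, for all large $n$, there is a $C^1$ family of linear maps $G(s):\mathcal P_{D_0}\to\mathcal P_D$, $0\le s\le t$, with*
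$$G(0)=I,\qquad\|G(s)\|\le K_0e^{-(\rho+1)s},\qquad\|G'(s)-\bar AG(s)\|\le\varepsilon .$$

*Proof.* We represent ${:}P{:}$ by its symbol $P$. On symbols, $\partial_z$ is adjoint to multiplication by the coordinate $z$. Multiplication by ${:}Q{:}$ becomes $Q(z+\partial_z)$, with derivatives placed on the right. An ideal generator with linear drift becomes the derivation determined by its action on linear functions. Below, $O(\cdot)$ may depend on the degree but not on $n$.

*Diagrams.* A diagram is a product of particles $x_i(a)$ with one leg $i$, particles $y_{ii'}(k)$ with two legs, and particles $\theta_j,\xi_j$ without legs. Some disjoint pairs of legs, called *bonds*, are summed against $n^{-1/2}\delta_{ii'}$. The remaining *free* legs are summed against a tensor $F$.

Since $n^{-1/2}\delta$ is a unit vector, a diagram with unit labels $a,k$ has norm $O(|F|)$, where $|F|$ is the Euclidean norm. Contracting two legs against $n^{-1/2}\delta$ is an operation of norm one. Every polynomial $p$ of bounded degree is a sum of boundedly many diagrams without bonds, whose tensors depend linearly on $p$ and have norm $O(\|p\|)$.

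*The drift.* On symbols, $V=V^++V^-$. The term $V^+$ replaces a particle $x(a)$ by $\sum Y(\phi_\alpha)x(S_\alpha a)$. The term $V^-$ contracts the leg of an $x$-particle with one leg of a $y$-particle, removes both, and gives the other leg to a new $x$-particle. Both have norm $O(1)$.

Write $q(v_j)=x^TQx$ with $Q=Q(y)$ symmetric. On symbols, $\frac12\theta_j\nabla_xq_j\cdot\nabla_x-q_j\partial_{\theta_j}$ equals
$$\theta_j\,\partial_x^TQ\partial_x-x^TQx\,\partial_{\theta_j}+(\theta_j-\partial_{\theta_j})\,x^TQ\partial_x,\qquad Q=Q(y+\partial_y).$$
In each resulting term, every particle of $q(v_j)$ is either created or annihilated. If both kinds occur, some bond joins particles of different kinds, and this bond acts as $n^{-1/2}$ times the identity. The operator is therefore
$$\theta_j\,q(v_j)(\partial)-q(v_j)\,\partial_{\theta_j}+O(n^{-1/2}), \tag{6}$$
and it has norm $O(1)$. This proves (a).

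*Reduction.* Let $p\in\mathcal P_{D_0}$ with $\|p\|\le1$. Call a diagram *reduced* if every contraction of two free legs of $F$ has norm $O(1/n)$. For a pair $e$ of free legs, let $\pi_e$ be the orthogonal projection on tensors having a bond at $e$. Two such projections commute, unless their pairs share exactly one leg, in which case their product has norm $1/n$. Hence $\prod_e(1-\pi_e)F$ is reduced, and its difference from $F$ is a bounded sum of tensors with an additional bond. By iteration, $p$ is a sum of boundedly many reduced diagrams, with bounded tensors linear in $p$.

In a reduced diagram, contracting a bond gives the factor $1$, and contracting any other pair of legs gives $O(1/n)$. For two free legs this is the definition. If one of the legs lies in a different bond, it follows by carrying out the sum.

*The limit.* Following bonds from an $x$-particle, one reaches either a free leg or another $x$-particle. So a reduced diagram consists of:

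- vectors $Y(k_1)\cdots Y(k_l)x(a)$, indexed by words in $\mathcal O$;
- scalars $q(w)$, $\theta_j$, $\xi_j$, indexed by elements of $\mathcal Q$;
- the remaining $y$-particles, with labels in $\mathcal K$.

Keep $F$ and the bonds among the remaining $y$-particles fixed. This defines a multilinear map $\Phi(z_1,\dots,z_\ell)$, with $1\le\ell\le D_0$ and each $z_\mu$ of finite length in $\mathcal O$, $\mathcal Q$ or $\mathcal K$. Let $L_{(\mu)}$ be $L_1-1$, $L_2$ or $M$, respectively. Uniformly for bounded arguments of bounded length,
$$\bar A\Phi(z_1,\dots,z_\ell)=\sum_\mu\Phi(z_1,\dots,L_{(\mu)}z_\mu,\dots,z_\ell)+O(n^{-1/2}), \tag{7}$$
$$\|\Phi(z_1,\dots,z_\ell)\|^2\le K\prod_\mu|z_\mu|^2+O(1/n), \tag{8}$$
where $K$ does not depend on the lengths.

To see (7), note that $V^+$ acts as $b^*$ at each $x$-particle. Up to $O(1/n)$, the term $V^-$ can only absorb the adjacent $y$-particle, and by antisymmetry of $y$ it acts as $-b$. Likewise $q(v_j)(\partial)$ in (6) contributes only when all its bonds match bonds of the diagram. It then removes a whole factor $q(w)$, $w\in\mathcal G$, in one of two directions, and leaves $\langle v_j,w\rangle$.

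To see (8), expand the squared norm as a sum over matchings of the particles and their legs. Only matchings that preserve all bonds contribute more than $O(1/n)$. These match whole words with whole words, which gives scalar products in $\mathcal O$ and $\mathcal Q$. The number of ways to match the words and the remaining $y$-particles is bounded in terms of $D_0$.

*Conclusion.* Replace each $z_\mu$ by $e^{sL_{(\mu)}}z_\mu$, projected on words of length at most $l_1\ge l_0$. Summing over the reduced diagrams of $p$ defines $G(s)p$. The commutator of this projection with $L_{(\mu)}$ is bounded and tends strongly to zero as $l_1\to\infty$. So the projected paths solve their equations up to an error that tends to zero uniformly on $[0,t]$. Taking first $l_1$ and then $n$ large, (b) follows from (7), (8) and Lemmas 3.1 and 3.2. $\square$

## 4. Comparison arguments

### 4.1. Replacing diffusion by oscillating drift

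Let $\bar A$ be any ideal generator, with drift $v$. For frequencies $k_j\ge1$ put $\psi_j=\sqrt{2\Gamma_j}\cos(k_j\theta_j)$ and
$$u=v+\sum_j\big((\psi_j'-\theta_j\psi_j)\partial_{\xi_j}+\xi_j\psi_j\partial_{\theta_j}\big). \tag{9}$$
This field is admissible, and the $j$-th term of the sum has squared norm $O(\Gamma_jk_j^2)$.

A *slow mode* of an admissible field $u$ is a unit vector $f\in H$ with $A_u^*f=-\bar\lambda f$ and $\operatorname{Re}\lambda\le\rho$. If there is none, then $\rho_u>\rho$ by Remark 1. By (1), a slow mode satisfies $\|\nabla f\|^2\le\rho$. Hence $p=\Pi_{D_0}f$ satisfies $\langle p,f\rangle\ge1/2$.

**Proposition 3.** *Let $f$ be a slow mode of (9). If $\sum_j1/k_j\le\kappa$, there is no $C^1$ path $g:[0,t]\to\mathcal P_D$ with*
$$g(0)=p,\quad\|g\|\le K_1,\quad\|g(t)\|\le\frac{e^{-\rho t}}8,\quad\|g'-\bar Ag\|\le\frac{e^{-\rho t}}{8t}. \tag{10}$$
*Here $\kappa>0$ depends only on $\rho,t,D,K_1$ and on upper bounds for the $\Gamma_j$, the degree of $v$, and the norm of $v\cdot\nabla$ on $\mathcal P_D$.*

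*Proof.* Suppose such a path exists. Put $\delta=\sum1/k_j$ and
$$\tilde g=g-\sum_jk_j^{-1}\sqrt{2\Gamma_j}\,\sin(k_j\theta_j)\,\partial_{\xi_j}g .$$
Then $\tilde g-g$ and $\tilde g'-g'$ have norm $O(\delta)$. Up to $O(\delta)$, the gradient of $\tilde g$ is that of $g$ with $\psi_j\partial_{\xi_j}g$ subtracted from each $\theta_j$-component. Integration by parts gives
$$\langle A_{u-v}\tilde g,f\rangle=-\langle\nabla\tilde g,\nabla f\rangle+\sum_j\big(\langle\psi_j\partial_{\theta_j}\tilde g,\partial_{\xi_j}f\rangle-\langle\psi_j\partial_{\xi_j}\tilde g,\partial_{\theta_j}f\rangle\big).$$
Since the pairs are disjoint, this equals
$$\langle A_0g,f\rangle+\sum_j\langle\psi_j\partial_{\theta_j}g-\psi_j^2\partial_{\xi_j}g,\ \partial_{\xi_j}f\rangle+O(\delta).$$
Also, with $v_{\theta_j}$ the $\theta_j$-component of $v$,
$$v\cdot\nabla\tilde g=v\cdot\nabla g-\sum_j\psi_jv_{\theta_j}\partial_{\xi_j}g+O(\delta).$$

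Insert $\psi_j^2=\Gamma_j+\Gamma_j\cos(2k_j\theta_j)$ and move $\partial_{\xi_j}$ off $f$. Every oscillating term then has the form $\langle Q\cos(k_j\theta_j),f\rangle$ or $\langle Q\cos(2k_j\theta_j),f\rangle$. Here $Q$ is a polynomial of bounded degree and norm, because Gaussian $L^4$ and $L^2$ norms are comparable in bounded degree, independently of the dimension. One integration by parts in $\theta_j$ bounds such a term by $O(1/k_j)$. Thus
$$\langle A_u\tilde g,f\rangle=\langle\bar Ag,f\rangle+O(\delta).$$
Finally,
$$\frac d{ds}\big(e^{\lambda s}\langle\tilde g,f\rangle\big)=e^{\lambda s}\langle\tilde g'-A_u\tilde g,f\rangle .$$
Integration over $[0,t]$ yields $\frac12\le\frac18+\frac18+O(\delta)$, which is false for small $\delta$. $\square$

**Remark 4.** An ideal generator with linear drift preserves $\mathcal P_{D_0}$. If its gap exceeds $\rho$, its exact orbits satisfy (10) for large $t$. Apply this to the generator acting on linear functions as $-1+\Gamma Z$, for one block of $Z$ or its stable $(\theta,\xi)$-corner, with $\Gamma$ large. We obtain fields of the form (9) with gap larger than $\rho$ in dimensions $2$ and $3$.

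### 4.2. Passing to bounded fields

**Proposition 4.** *Let $v$ be an admissible field on $\mathbb R^m$ whose derivatives of all orders have polynomial growth. Suppose $\mathcal E(v)<E$ and $\rho_v>\rho$. Then for all large $d$ there is a compactly supported admissible field $u$ on $\mathbb R^d$ with $\sup|u|^2\le Ed$ and $\rho_u>\rho$.*

*Proof.* Let $U$ be the product of copies of $v$ and of boundedly many fields from Remark 4, of total dimension $d$. The norm on $H$ of its semigroup $P_t$ is the maximum of the norms of the factors. So $\|P_t\|_{H\to H}\le\frac12e^{-\rho t}$ for some $t$ independent of $d$.

The antisymmetric matrix $\omega_{ij}=(2-A_0)^{-1}(\partial_iU_j-\partial_jU_i)$ satisfies $U_i=\sum_j(\partial_j-x_j)\omega_{ij}$. It is block diagonal. By Mehler's formula each block is smooth and of polynomial growth. Put
$$F=\frac1d\Big(|U|^2+\eta\sum_i\cosh x_i\Big).$$
For small $\eta>0$ there are constants with $\int F\,d\gamma\le E_1<E_2<E_3<E$ for all large $d$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ below $E_2$ and to $0$ above $E_3$. Define
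$$u_i=\sum_j(\partial_j-x_j)\big(\chi(F)\omega_{ij}\big),\qquad\text{so that}\quad u=\chi(F)U+\chi'(F)\,\omega\nabla F .$$
This field is admissible. On its support $\max|x_i|=O(\log d)$, so $|\nabla F|=O(1)$ and $|\omega\nabla F|$ is at most a power of $\log d$. Hence $|u|^2\le Ed$ for large $d$.

Since $dF$ is a sum of independent variables with uniformly bounded moments of every order, $\gamma(F>E_2)$ decays faster than any power of $d$. Therefore $\|U-u\|_{L^4}\to0$.

Suppose $f$ is a slow mode of $u$. Gross's derivation of hypercontractivity from the Gaussian logarithmic Sobolev inequality [11] is unaffected by a weighted divergence free drift. So the semigroup of $A_u^*$ contracts $L^2$ into $L^4$ at time $\frac12\log3$, and $\|f\|_{L^4}\le3^{\rho/2}$. Moreover,
$$\frac d{ds}\big(e^{\lambda s}\langle P_sf,f\rangle\big)=e^{\lambda s}\langle(U-u)\cdot\nabla P_sf,f\rangle .$$
Integrating and using (1), we get
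$$1\le\tfrac12+e^{\rho t}\,3^{\rho/2}\sqrt{t/2}\;\|U-u\|_{L^4},$$
which is false for large $d$. $\square$

## 5. Proof of the main results

### 5.1. Proof of Theorem 1.1

We let many sites share few banks. Take $m$ banks $y^{(1)},\dots,y^{(m)}$ and $m^4$ sites. Site $i$ has the drift (5) with $y$ replaced by $\sum_\alpha w_{i\alpha}y^{(\alpha)}$, where the $w_i\in\mathbb R^m$ are unit vectors with $|w_i\cdot w_{i'}|\le\delta$ for $i\ne i'$. For fixed $\delta$ and large $m$, normalized random sign vectors have this property by Hoeffding's inequality. Define $u$ by (9), with one frequency $k$ in the sites and one frequency $k'$ in the banks.

Averaging over any one site commutes with $A_u^*$. So if a slow mode exists, there is one which has mean zero in each site of some set $S$ and does not depend on the other sites. The Poincaré inequality in these sites gives $|S|\le\|\nabla f\|^2\le\rho$. It therefore suffices to exclude slow modes of the subsystems consisting of all banks and at most $\rho$ sites.

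Suppose first that the $w_i$, $i\in S$, are orthonormal. The ideal generator of the banks is invariant under orthogonal changes of the index $\alpha$. After such a change, the ideal subsystem is a product of $|S|$ copies of the system of Proposition 2 and of uncoupled controllers. On $H$, the semigroup of these controllers has norm at most $\|e^{sM}\|$, whatever their number.

Take the tensor product of this semigroup with the maps $G(s)$, extended by the identity on constants. For every $p\in\mathcal P_{D_0}$ with $\|p\|\le1$ we obtain a path of polynomials with
$$g(0)=p,\qquad\|g(s)\|\le K_1e^{-(\rho+1)s},\qquad\|g'-\bar Ag\|\le K_1\varepsilon ,$$
where $K_1$ depends only on $\rho$. Now choose the parameters in the following order.

1. Choose $t$ and $\varepsilon$ so that (10) holds, with its last bound halved. This fixes the degree $D$ of the paths.
2. Take $\kappa$ from Proposition 3, allowing the norm of the drift on $\mathcal P_D$ to increase by $1$. By Proposition 2(a), $\kappa$ does not depend on $n$ or $m$. Put $k=\max(1,2\rho J/\kappa)$.
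3. Choose $n$ so large that Proposition 2(b) applies and the drift of each site, including its oscillating part, has squared norm at most $2n(E_0+2)$.
4. Choose $\delta$ small. Passing from the $w_i$, $i\in S$, to their Gram-Schmidt orthonormalization changes the ideal drift by a polynomial field with coefficients $O(\delta)$, in a number of variables independent of $m$. Its norm on $\mathcal P_D$ is $O(\delta)$. Hence (10) also holds for the actual vectors $w_i$.
5. The banks contain $3m\binom n2$ pairs. Put $k'=\max(1,6m\binom n2/\kappa)$.

Proposition 3 now gives $\rho_u>\rho$. The drift of the banks has squared norm $O(m^3)$, while the dimension is at least $2nm^4$. For large $m$ we therefore have $\mathcal E(u)<E_*:=E_0+3$.

By Proposition 4, every sufficiently large dimension carries a compactly supported admissible field with $\sup|u|^2\le E_*d$ and gap larger than $\rho$. Since $\rho$ was arbitrary and $E_*$ does not depend on it, the theorem follows. $\square$

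### 5.2. Proof of Theorem 1.2

Let $\Pi$ be the projection on the linear functions, and put $L=A_u+2-2\Pi$ on $H$. Since $\|\nabla f\|^2\ge2\|f\|^2-\|\Pi f\|^2$, we have $\operatorname{Re}\langle Lf,f\rangle\le-\|\Pi f\|^2$. For $\operatorname{Re}w>0$ define the $d\times d$ matrices
$$X(w)=\Pi(w-L)^{-1}\Pi,\qquad S(w)=I-2X(w).$$
If $p$ is linear and $f=(w-L)^{-1}p$, then $\operatorname{Re}\langle p,f\rangle\ge\|\Pi f\|^2$. Hence $\|S(w)p\|\le\|p\|$. If $S(w)p=0$, then $(A_u+2)f=wf$. Thus $\det S$ is analytic and bounded by $1$, and its zeros $z_j$ satisfy $\operatorname{Re}z_j\le2-\rho_u$.

We have $Lx_i=u_i-x_i$ and $L^*x_i=-u_i-x_i$. As $w\to+\infty$, therefore,
$$X(w)=w^{-1}I+w^{-2}X_1+w^{-3}X_2+o(w^{-3}),$$
where
$$\operatorname{tr}X_1=-d,\qquad\operatorname{tr}X_2=\sum_i\langle Lx_i,L^*x_i\rangle=d(1-\mathcal E(u)).$$
Expanding the logarithm gives
$$-\log|\det S(w)|=\frac{2d}w+\frac{2d\,(1-3\mathcal E(u))}{3w^3}+o(w^{-3}). \tag{11}$$

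On the other hand, the factorization of bounded analytic functions in a half-plane gives, for $w>0$,
$$-\log|\det S(w)|=\sum_j\log\Big|\frac{w+\bar z_j}{w-z_j}\Big|+\int\frac{w\,d\mu(\tau)}{w^2+\tau^2}+\mu_\infty w,$$
with a positive measure $\mu$ and $\mu_\infty\ge0$. Multiply by $w$ and use Fatou's lemma and (11). This gives $\mu_\infty=0$ and
$$2\sum_j\operatorname{Re}z_j+\mu(\mathbb R)\le2d .$$

Let $a>\max(0,2-\rho_u)$ and $w>a$, and put $\ell=\frac1{2a}\log\frac{w+a}{w-a}$. By convexity, the $j$-th term of the sum is at most
$$\log\frac{w+\operatorname{Re}z_j}{w-\operatorname{Re}z_j}\le2\ell\operatorname{Re}z_j .$$
The integrand is at most $1/w\le\ell$. Hence
$$-\log|\det S(w)|\le2d\ell=\frac{2d}w+\frac{2da^2}{3w^3}+O(w^{-5}).$$
Comparison with (11) gives $a^2\ge1-3\mathcal E(u)>0$. Since $a>\max(0,2-\rho_u)$ was arbitrary, $2-\rho_u\ge\sqrt{1-3\mathcal E(u)}$. $\square$

### 5.3. Proof of Theorem 1.3

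Let $1\le\rho<\frac12(3-\sqrt{1-4E})$, and choose $E'<E$ for which this inequality still holds. Then
$$Q=\begin{pmatrix}-1&-\sqrt{E'}\\ \sqrt{E'}&-2\end{pmatrix}$$
satisfies $\|e^{tQ}\|\le1$ and $e^{\rho t}\|e^{tQ}\|\to0$.

We use a controller on $\mathcal K_r$ in place of $\mathcal K_r^3$. The functions $e^{-\Lambda s}P(s)$ with $P(0)=0$ are dense in $H_0^1(0,\infty)$, because $d/ds+\Lambda$ is an isomorphism from that space onto $L^2(0,\infty)$. So for every $\varepsilon>0$ there are $r$ and a unit vector $\phi\in\mathcal K_r$ with $\phi(0)=0$ and $|\phi'|\le\varepsilon$. Both $(M+1)\phi$ and $(M^T+1)\phi$ then have norm at most $\varepsilon$. Hence $M$ is within $2\varepsilon$ of a dissipative matrix $M_1$ with $M_1\phi=M_1^T\phi=-\phi$.

Take $q$ controllers and write $y_\alpha=y^{(\alpha)}(\phi)$. Let $J_1,\dots,J_q$ be anticommuting real skew matrices on some $\mathbb R^n$, with $J_\alpha^2=-I$. A site is now a vector $x\in\mathbb R^n$ with drift
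$$-\sqrt{E'/q}\,\sum_\alpha y_\alpha J_\alpha x .$$
Its squared norm is $E'n$. Attach any number of sites to the same controllers and define $u$ by (9).

The Hermite degree in each site is preserved, and $\rho<2$. So it suffices to exclude slow modes which depend on no site, or which are linear in one site and independent of the others. The first kind is excluded by Remark 4 for large frequencies.

For the second kind, identify polynomials linear in $x$ with $\mathbb C^n$-valued symbols in the controller variables. Up to $O(\varepsilon)$ in bounded degree, the ideal generator is
$$-1+\mathsf M_1+\sqrt{E'}\,(a^*-a),\qquad a^*=q^{-1/2}\sum_\alpha J_\alpha y_\alpha ,$$
where $\mathsf M_1$ is the derivation induced by $M_1$ and $a$ is the adjoint of $a^*$. We have $[\mathsf M_1,a^*]=-a^*$ and $[\mathsf M_1,a]=a$. Anticommutation gives, in bounded degree,
$$aa^*+a^*a=1+\frac2q\sum_\alpha y_\alpha\partial_{y_\alpha}=1+O(q^{-1}),\qquad(a^*)^2=-\frac1q\sum_\alpha y_\alpha^2=O(q^{-1/2}).$$

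Thus every $p$ of norm at most $1$ can be written $p=p_1+a^*p_2$, where $p_1=p-a^*ap$ and $p_2=ap$ are bounded and $ap_j=O(q^{-1/2})$. The path
$$g(s)=\sum_{j=1}^2\Big((e^{sQ})_{1j}+(e^{sQ})_{2j}\,a^*\Big)e^{s\mathsf M_1}p_j$$
satisfies
$$g(0)=p,\qquad\|g(s)\|\le K\|e^{sQ}\|,\qquad\|g'-\bar Ag\|\le K(\varepsilon+q^{-1/2}),$$
with an absolute constant $K$. Choose $t$ large, then $\varepsilon$ small and $q$ large, so that (10) holds.

For large frequencies, Proposition 3 gives $\rho_u>\rho$, whatever the number of sites. As this number grows, $\mathcal E(u)\to E'<E$. Proposition 4 completes the proof. $\square$
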